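\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\rank}{\mathtt{rank}}
\newcommand{\collision}{\mathtt{collision}}
\newcommand{\cov}{\mathcal{C}}
\newcommand{\dep}{\mathrm{Dep}}

\title{Self-Stabilizing Leader Election with a Near-Linear Number of States Requires Polynomial Time in Population Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how quickly a population protocol can recover from an arbitrary configuration. A population consists of $n$ anonymous agents that meet in uniformly random pairs. In self-stabilizing leader election, the agents must end up with one permanent leader, whatever their initial states are. This can be done in $O(n)$ expected parallel time with $O(n)$ states, and in $O(\log n)$ parallel time with exponentially many states. For general protocols, the known lower bounds are $\Omega(\log n)$ parallel time and $n$ states, and they leave open whether one protocol can attain both.

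We show that it cannot. For all sufficiently large $n$, every self-stabilizing leader election protocol with at most $n^{1+c}$ states needs $\Omega(n^{c})$ expected parallel time from some configuration, where $c=1/300$. The protocol need not be silent and need not assign ranks. We obtain a stronger bound for collision detection, the task on which the known sublinear-time protocols rely. If a detector has $W\le (n/\log n)^{1/3}$ states besides the input rank, and never raises a false alarm from some configuration with distinct ranks, then from some configuration with a collision it needs $\Omega(\sqrt{n/(W^3\log n)})$ expected parallel time to raise an alarm.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A \emph{population protocol} \cite{AAD+06} runs on $n$ identical state machines without identifiers, called \emph{agents}. In every time step, a uniformly random pair of agents \emph{interacts}, and both may change their states. The two costs of interest are the number of states and the \emph{parallel time}, which is the number of steps divided by $n$. In this section, time always means parallel time.

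When all agents start in a prescribed state, the complexity of leader election is settled. Constantly many states force linear time \cite{DS18}, polylogarithmic time requires $\Omega(\log\log n)$ states \cite{AAE+17}, and $\Omega(\log n)$ time is always necessary \cite{SM20}. Berenbrink, Giakkoupis, and Kling \cite{BGK20} meet the last two bounds with a single protocol.

Much less is known about \emph{self-stabilizing leader election} (SS-LE), where an adversary chooses the initial states. Cai, Izumi, and Wada \cite{CIW12} showed that an SS-LE protocol must depend on the exact value of $n$ and must have at least $n$ states. Burman, Chen, Chen, Doty, Nowak, Severson, and Xu \cite{BCC+21} gave a protocol with $O(n)$ states and $O(n)$ expected time. Later protocols use $n+\mathrm{polylog}(n)$ states and $O(n\log n)$ time \cite{BEG+25,GGS25}. All these protocols are \emph{silent}: eventually no agent changes its state. Silent protocols need $\Omega(n)$ time \cite{BCC+21}, because when an agent of a silent configuration is cloned, nothing happens until the two copies meet.

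Non-silent protocols can be exponentially faster. The known ones assign the ranks $1,\dots,n$ to the agents and then search for two agents of equal rank forever. Burman et al.\ \cite{BCC+21} reached $O(\log n)$ time in this way, with super-exponentially many states. Araya and Sudo \cite{AS24} studied this \emph{collision detection} task separately. They solved it in $O(\sqrt{n\log n})$ expected time with $\tilde O(n)$ states besides the rank, provided that the agents start in a prescribed state, and they identified this proviso as the obstacle to using their detector for self-stabilizing ranking. Trade-offs for arbitrary initial states were given in \cite{ABF+25,Sud26}. The best current one is due to Austin, Hintze, Sudo, and Tixeuil \cite{AHST26} and to Kanaya, Sasada, Ooshita, and Inoue \cite{KSOI26}. For $2\le\rho\le n$, it solves SS-LE in $O((n/\rho)\log\rho)$ expected time with $2^{O(\rho+\log n)}$ states.

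Every one of these speed-ups costs additional states, but no such cost was known to be necessary. As noted in \cite{AHST26}, the only lower bounds known for non-silent SS-LE are $\Omega(\log n)$ time and $n$ states. The cloning argument does not extend, because in a non-silent protocol a clone can influence every agent within $O(\log n)$ time. The techniques of \cite{DS18,AAE+17} apply to protocols with $O(\log\log n)$ states, far fewer than any SS-LE protocol has.

\subsection*{Our Contribution}

We prove that speed does cost states. To our knowledge, the following are the first super-logarithmic time lower bounds for these problems that do not assume silence.

\begin{itemize}
\item \emph{Leader election} (Theorem~\ref{thm:le}). For all sufficiently large $n$, every SS-LE protocol with at most $n^{1+1/300}$ states has a configuration from which it needs $\Omega(n^{1/300})$ expected time. In particular, no protocol with $n^{1+o(1)}$ states stabilizes in $n^{o(1)}$ time. Thus, in contrast to ordinary leader election, optimal time and an asymptotically optimal number of states cannot be attained together.

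\item \emph{Collision detection} (Theorem~\ref{thm:cd}). Consider a detector with $W\le (n/\log n)^{1/3}$ states besides the rank that never raises a false alarm from some configuration with distinct ranks. From some configuration with a collision, it needs $\Omega(\sqrt{n/(W^3\log n)})$ expected time to raise an alarm. Hence polylogarithmically many states force $\tilde\Omega(\sqrt n)$ time, and polylogarithmic time requires $W=\tilde\Omega(n^{1/3})$.
\end{itemize}

Both results allow randomized transitions. We have not optimized the exponent $1/300$. The results do not cover an arbitrary polynomial number of states, and whether such protocols can solve SS-LE in polylogarithmic time remains open.

The proofs use the fact that a stabilized population must behave correctly under every schedule, including one that leaves some agents idle forever. We choose a few such agents so that, among the others, every common state change can be reproduced with a substitute partner. We then replace the idle agents by clones. The clones may influence everybody. However, once the common state changes are attributed to substitutes, the state of each agent depends on very few initial agents, and these are unlikely to include both a clone and its original. Every state that occurs could therefore also occur after stabilization, so the protocol cannot react. For leader election there is a further difficulty: the agents need not carry ranks. We show that a fast protocol with few states must contain something close to ranks.

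Cloning is taken from the bound for silent protocols in \cite{BCC+21}. Lemma~\ref{lem:ciw} adapts the state lower bound of \cite{CIW12}. Rebuilding an execution from frequent transitions is in the spirit of \cite{DS18}, and our dependency sets are a thinned version of the sets of influencing agents used in \cite{SM20}.

\subsection*{Organization of This Paper}

Section~\ref{sec:preliminaries} defines the model and the two problems. Section~\ref{sec:tools} develops the two tools shared by both proofs. Section~\ref{sec:lower} proves the lower bounds, first for agents with fixed ranks and then in general. From now on, we count time in steps.

\section{Preliminaries}
\label{sec:preliminaries}

We write $[x,y]$ for the set of integers between $x$ and $y$, and $\log$ for the logarithm to base $2$. The notations $\tilde O$ and $\tilde\Omega$ suppress polylogarithmic factors. Multisets are written additively: $S+S'$ is the multiset union, $kq$ consists of $k$ copies of $q$, and $|S|$ counts elements with multiplicity. We identify a state with the multiset containing one copy of it.

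\subsection{Model}

Let $V$ be a set of $n$ agents. A \emph{protocol} has a finite set $Q$ of states, an output for each state, and a transition function that maps an ordered pair of states to a new ordered pair. The transition function may be randomized, and every part of the protocol may depend on $n$. A \emph{configuration} is a map $C:V\to Q$. For $Z\subseteq V$, let $C[Z]$ be the multiset of the states of the agents in $Z$.

In step $t=0,1,\dots$, the scheduler picks an ordered pair $\Gamma_t$ of distinct agents, uniformly and independently of the past. The two agents apply the transition function, which turns $C_t$ into $C_{t+1}$. A given unordered pair of agents is picked with probability
\[
\pi=\frac{2}{n(n-1)}.
\]
We write $a+b\to a'+b'$, and call this a \emph{transition}, if two agents in states $a$ and $b$ can end up with the multiset of states $a'+b'$ after one interaction, for some choice of the initiator. A configuration is \emph{stable} if no sequence of interactions starting from it changes the output of any agent.

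\subsection{Self-Stabilizing Leader Election}

Each state is either a \emph{leader state} or a \emph{follower state}, according to its output.

\begin{definition}[SS-LE]
A protocol solves SS-LE for $n$ agents if, from every configuration, it reaches with probability $1$ a stable configuration with exactly one leader. The \emph{stabilization time} is the number of steps until this happens.
\end{definition}

\subsection{Collision Detection from Arbitrary Configurations}

Each agent $v$ has a read-only input $v.\rank\in[1,n]$ and one of $W$ working states. The working state includes a flag $v.\collision\in\{0,1\}$. We regard the rank as part of the state. Thus $|Q|=nW$, a transition may depend on both ranks in any way, and no agent ever changes its rank. A configuration has a \emph{collision} if two agents have the same rank.

\begin{definition}[Safe detector]
A protocol of this form is a \emph{safe detector} if there is a configuration without a collision from which no configuration with a raised flag is reachable. The \emph{detection time} of an execution is the first $t$ such that some flag is raised in $C_t$.
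\end{definition}

Safety is the minimum needed from a detector whose flag restarts the assignment of ranks, since otherwise the ranks could never become permanent. Raising the flag when two equal ranks meet gives a safe detector with $W=2$ that needs $O(n^2)$ expected steps from every configuration with a collision.

\section{Tools}
\label{sec:tools}

\subsection{Freezing Agents}

Let $A$ be a multiset of states, of any size. A multiset $S$ is \emph{coverable} from $A$ if some sequence of transitions turns $A$ into a multiset containing $S$. Let $\cov(A)$ be the family of coverable multisets, and let $Q(A)$ be the set of coverable states. The family $\cov(A)$ is closed under taking sub-multisets and under applying transitions.

A multiset $B$ is a \emph{$j$-reduct} of $A$ if it can be obtained from $A$ by transitions and at most $j$ deletions of single elements, in any order. A deleted agent can be viewed as one that is never scheduled again, so $\cov(B)\subseteq\cov(A)$.

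If $S\in\cov(A)$, then $A$ can reach a multiset of the form $B+S$. We say that $B$ is obtained by \emph{freezing} $S$. It is an $|S|$-reduct of $A$, and
\begin{equation}
\label{eq:freeze}
S+X\in\cov(A)\qquad\text{for every }X\in\cov(B).
\end{equation}

We say that $S\in\cov(A)$ \emph{blocks} a state $q\in Q(A)$ if $S+q\notin\cov(A)$. For a real number $D>0$, we call $A$ \emph{$D$-flexible} if every $S\in\cov(A)$ blocks at most $D|S|$ states.

\begin{lemma}
\label{lem:flexible}
Every multiset $A$ has a $D$-flexible reduct $B$ that is obtained with at most $(|Q(A)|-|Q(B)|)/D$ deletions.
\end{lemma}

\begin{proof}
While some coverable $S$ blocks more than $D|S|$ states, freeze it. By \eqref{eq:freeze}, none of the blocked states is coverable afterwards. Each such operation deletes $|S|$ elements and removes more than $D|S|$ coverable states. The set of coverable states only shrinks, so the procedure ends within the stated number of deletions.
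\end{proof}

\subsection{Substitute Partners}

Fix a $D$-flexible multiset $A$ and an integer $L\ge1$. A \emph{move} is a pair $(a,U)$, where $a\in Q(A)$ and $U$ is a multiset of at most two states. A state $b\in Q(A)$ is a \emph{partner} for $(a,U)$ if there is a transition $a+b\to R$ such that $R$ contains $U$. We do not require $a+b$ to be coverable. The move is \emph{free} if $U$ is empty or the move has more than $DL$ partners.

The next lemma says that a free move can be carried out in any small context, regardless of which partner actually caused it.

\begin{lemma}
\label{lem:replay}
Let $(a,U)$ be a free move. If $S+a\in\cov(A)$ and $|S+a|\le L$, then $S+U\in\cov(A)$. In particular, every state in $U$ belongs to $Q(A)$.
\end{lemma}

\begin{proof}
This is clear if $U$ is empty. Otherwise, $S+a$ blocks at most $DL$ states, so some partner $b$ satisfies $S+a+b\in\cov(A)$. Applying the transition of $a+b$ that produces $U$ gives $S+U\in\cov(A)$. For the last claim, take $S$ to be empty.
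\end{proof}

\section{Lower Bounds}
\label{sec:lower}

In Section~\ref{sec:cd}, each agent has a fixed rank and only $W$ possible states, and the tools apply directly. In Section~\ref{sec:le}, we only assume a bound on the total number of states.

\subsection{Collision Detection with Fixed Ranks}
\label{sec:cd}

Fix a safe detector with $W$ working states, where $n\ge4$ and $W^3\log n\le n$. Let
\[
\tau=\frac1{256}\sqrt{\frac{n}{W^3\log n}},\qquad
t^*=\lfloor\tau n\rfloor,\qquad
L=\lceil\log n\rceil,\qquad
D=\frac{n-1}{16\tau W^2L}.
\]
Take the configuration provided by safety, delete one agent, and apply Lemma~\ref{lem:flexible}. This gives a $D$-flexible multiset $A$ with distinct ranks such that no state in $Q(A)$ has a raised flag. The number $h=n-|A|$ of missing agents satisfies
\begin{equation}
\label{eq:holes}
1\le h\le 1+\frac{nW}{D}\le 1+64\tau W^3\log n\le 1+\frac n4\le\frac n2 .
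\end{equation}
Choose a set $H$ of $h$ ranks of $A$ uniformly at random. The initial configuration $C_0$ consists of $A$ and a second copy of each element of $A$ whose rank is in $H$. We call two agents of equal rank \emph{twins}. Since $h\ge1$, the configuration $C_0$ has a collision.

We define a directed graph on the ranks, which does not depend on $H$. It has an arc $i\to k$ if there are states $a,b\in Q(A)$ of ranks $i$ and $k$ such that an agent in state $a$, on meeting an agent in state $b$, can enter a state $a'$ for which $(a,a')$ is not free. For each $i$ there are at most $W^2$ pairs $(a,a')$, and a move that is not free has at most $DL$ partners. Hence every out-degree is at most
\[
\sigma=W^2DL=\frac{n-1}{16\tau}.
\]

For an agent $v$ and a time $t$, define sets $Z_t\subseteq Z_{t-1}\subseteq\dots\subseteq Z_0$ of agents as follows. Let $Z_t=\{v\}$. If $\Gamma_s$ consists of an agent $u\in Z_{s+1}$ and an agent $w$ with $u.\rank\to w.\rank$, let $Z_s=Z_{s+1}\cup\{w\}$. Otherwise, let $Z_s=Z_{s+1}$. The \emph{dependency set} of $v$ at time $t$ is $\dep(v,t)=Z_0$. The recursion is monotone, so $\dep(v,t)\subseteq\dep(v,t^*)$ for $t\le t^*$.

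\begin{lemma}
\label{lem:dep}
Suppose that, for every agent $v$, the set $\dep(v,t^*)$ has at most $L$ agents and contains no pair of twins. Then all states in $C_0,\dots,C_{t^*}$ belong to $Q(A)$.
\end{lemma}

\begin{proof}
We use induction on $t\le t^*$. Assume the claim for all configurations before $C_t$, fix $v$, and let $Z_t,\dots,Z_0$ be as above. We show that $C_s[Z_s]\in\cov(A)$ for $s=0,\dots,t$. The case $s=t$ says that $C_t(v)\in Q(A)$.

Since $Z_0$ contains no pair of twins, $C_0[Z_0]$ is contained in $A$. Now suppose that $C_s[Z_s]\in\cov(A)$ and $s<t$. If $Z_s$ contains both agents of $\Gamma_s$ or neither, then $C_{s+1}[Z_s]\in\cov(A)$, because $\cov(A)$ is closed under transitions.

Otherwise, $\Gamma_s$ consists of some $u\in Z_s$ and $w\notin Z_s$. No agent was added at step $s$, so $u\in Z_{s+1}$ and there is no arc $u.\rank\to w.\rank$. Both $C_s(u)$ and $C_s(w)$ belong to $Q(A)$ by the induction hypothesis. The move $(C_s(u),C_{s+1}(u))$ is therefore free, and Lemma~\ref{lem:replay} gives $C_{s+1}[Z_s]\in\cov(A)$. In both cases, we finish by restricting to $Z_{s+1}\subseteq Z_s$.
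\end{proof}

\begin{lemma}
\label{lem:small}
The hypothesis of Lemma~\ref{lem:dep} holds with probability greater than $1/2$ over the choice of $H$ and the schedule.
\end{lemma}

\begin{proof}
Reveal the schedule backwards, from $\Gamma_{t^*-1}$ to $\Gamma_0$. Each rank is held by at most two agents. Thus, when the current set has $k$ agents, a step adds an agent with probability at most $2k\sigma\pi$. Note that $2\sigma\pi t^*\le1/4$. By a union bound over the times of the first $L$ additions,
\[
\Pr\bigl(|\dep(v,t^*)|>L\bigr)\le\binom{t^*}{L}\,L!\,(2\sigma\pi)^L\le4^{-L}\le n^{-2}.
\]
So some dependency set is too large with probability at most $1/n$.

Next, suppose that the dependency set of some agent $v$ first contains a pair of twins after its $(k+1)$-th addition, where $k\ge0$. We describe this event by the following data:
\begin{itemize}
\item the rank of $v$ and which of the at most two agents of this rank it is ($2n$ choices);
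\item the times of the $k+1$ additions;
\item for the $l$-th addition with $l\le k$, the member that is met, the rank of the new agent, and which agent of this rank it is (at most $2l\sigma$ choices);
\item for the last addition, the member that is met and the member whose twin is added ($(k+1)^2$ choices).
\end{itemize}
The set of descriptions does not depend on $H$. A description can be realized only if the rank of the twins is in $H$, which has probability at most $h/(n-h)\le2h/n$. Given $H$, the specified pairs are scheduled at the specified times with probability at most $\pi^{k+1}$. Hence some dependency set contains a pair of twins with probability at most
\[
\sum_{k\ge0}2n\binom{t^*}{k+1}k!\,(2\sigma)^k(k+1)^2\,\pi^{k+1}\,\frac{2h}{n}
\;\le\;4h\pi t^*\sum_{k\ge0}\frac{k+1}{4^k}
\;\le\;\frac{30h\tau}{n}.
\]
By \eqref{eq:holes}, we have $h\tau\le\tau+64\tau^2W^3\log n\le\sqrt n/256+n/1024$. Thus this probability is below $1/10$, and $1/n+1/10<1/2$.
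\end{proof}

\begin{theorem}
\label{thm:cd}
Let $n\ge4$ and $W^3\log n\le n$. Every safe detector with $W$ states besides the rank has a configuration with a collision from which, with probability at least $1/2$, the detection time exceeds
\[
\frac{n}{256}\sqrt{\frac{n}{W^3\log n}}
\]
steps. In particular, the expected detection time from this configuration is at least half this value.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:small}, there is a choice of $H$ for which the hypothesis of Lemma~\ref{lem:dep} holds with probability at least $1/2$. In that event, all states in $C_0,\dots,C_{t^*}$ belong to $Q(A)$. So no flag is raised, and the detection time is at least $t^*+1>\tau n$.
\end{proof}

\subsection{Leader Election without Ranks}
\label{sec:le}

We now consider an arbitrary SS-LE protocol with at most $n^{1+1/300}$ states. Many agents may share a state, and information may move between agents or be copied, so the previous argument does not apply as it stands. We first delete a few agents so that no state can have many copies. We then delete a few more so that, for most pairs of states, every transition splits into two free moves. Finally, we follow states rather than agents through a random execution.

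Throughout this section, $n$ is sufficiently large and
\[
p=\lceil n^{1/300}\rceil,\qquad M=np,\qquad t^*=np .
\]
Thus $n=\Theta(p^{300})$ and $|Q|\le M=\Theta(p^{301})$. All hidden constants are absolute. Table~\ref{table:notations} lists the remaining parameters, which replace those of Section~\ref{sec:cd}.

\begin{table}[t]
\centering
\caption{Parameters used in Section~\ref{sec:le}}
\label{table:notations}
\begin{tabular}{c c l}
\hline
Notation & Value & Role\\
\hline
$J$ & $30p$ & Deletions needed to eliminate one state\\
$D$ & $p^{3}$ & Flexibility\\
$K$ & $p^{5}$ & Bound on the copies of a state\\
$Y$ & $p^{13}$ & Bound on the descendants of a state\\
$L$ & $p^{19}$ & Largest context in Lemma~\ref{lem:replay}\\
$\Delta$ & $DL=p^{22}$ & Threshold for free moves\\
$\sigma$ & $p^{226}$ & A state has at most $3\sigma$ irregular neighbors\\
$F$ & $p^{241}$ & Bound on the irregular steps\\
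\hline
\end{tabular}
\end{table}

Call a configuration $C_0$ \emph{slow} if, with probability at least $1/2$, none of $C_0,\dots,C_{t^*}$ contains a leader. Our goal is to show that a slow configuration exists. \emph{Until the proof of Theorem~\ref{thm:le}, we assume for contradiction that none exists.}

Call a multiset $A$ \emph{leader-free} if $Q(A)$ contains no leader state. Reducts of a leader-free multiset, and multisets coverable from it, are leader-free as well. Let $A_0$ be the multiset of the $n-1$ follower states of a stable configuration with one leader. By stability, $A_0$ is leader-free.

\subsubsection*{Limiting the copies of a state}

For a multiset $A$, let $R_j(A)$ be the set of states that are coverable from every $j$-reduct of $A$. Then $Q(A)\supseteq R_0(A)\supseteq R_1(A)\supseteq\cdots$. For $j\ge1$, we have
\begin{equation}
\label{eq:robust}
a,b\in R_j(A)\ \text{ and }\ a+b\to a'+b'
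\quad\Longrightarrow\quad a',b'\in R_{j-1}(A).
\end{equation}
Indeed, let $B$ be a $(j-1)$-reduct of $A$. Since $a\in Q(B)$, we can freeze $a$. The result is a $j$-reduct of $A$, so $b$ is coverable from it. By \eqref{eq:freeze}, $a+b\in\cov(B)$, and therefore $a',b'\in Q(B)$.

\begin{lemma}
\label{lem:kill}
For every leader-free multiset $A$ and every state $q$, there is a $J$-reduct $B$ of $A$ with $q\notin Q(B)$.
\end{lemma}

\begin{proof}
Suppose instead that $q\in R_J(A)$, and start all $n$ agents in state $q$. Give each agent a \emph{depth}, initially $0$. When two agents interact, both receive one more than the larger of their depths. By \eqref{eq:robust}, as long as all depths are at most $J$, an agent of depth $d$ is in a state of $R_{J-d}(A)\subseteq Q(A)$ and hence is not a leader.

A depth above $J$ requires a sequence of $J+1$ steps in which each scheduled pair shares an agent with the previous one. A random pair intersects a given pair with probability at most $4/n$. So such a sequence occurs within $t^*$ steps with probability at most
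\[
\binom{t^*}{J+1}\Bigl(\frac4n\Bigr)^{J}\le\frac n4\Bigl(\frac{4ep}{J+1}\Bigr)^{J+1}\le n2^{-J}<\frac12 .
\]
The initial configuration is therefore slow, a contradiction.
\end{proof}

\begin{lemma}[cf.\ \cite{CIW12}]
\label{lem:ciw}
Every leader-free multiset $A$ satisfies $|Q(A)|\ge|A|$.
\end{lemma}

\begin{proof}
We use induction on $|Q(A)|$, and may assume that $A$ is nonempty. If $R_1(A)=Q(A)$, then by \eqref{eq:robust} every transition between two states of $Q(A)$ produces states of $Q(A)$. Any configuration made of such states would be slow. Hence some $1$-reduct $B$ satisfies $Q(B)\subsetneq Q(A)$, and $|Q(A)|\ge|Q(B)|+1\ge|B|+1\ge|A|$.
\end{proof}

We cannot afford to eliminate the states with many copies one by one. However, by Lemma~\ref{lem:ciw}, many copies of one state can produce many different states, and it suffices to eliminate any one of these.

\begin{lemma}
\label{lem:copies}
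There is an $O(n\log n/p^3)$-reduct $A_1$ of $A_0$ such that $Kq\notin\cov(A_1)$ for every state $q$.
\end{lemma}

\begin{proof}
If $Kq\in\cov(A_0)$, then $Kq$ is leader-free, and Lemma~\ref{lem:ciw} gives $|Q(Kq)|\ge K$. There are at most $M$ such sets $Q(Kq)$. A sample of $\lceil(M/K)\ln(2M)\rceil$ independent uniform states misses any given one of them with probability at most $1/(2M)$. Hence some set $I$ of $O(n\log n/p^4)$ states meets all of them.

Apply Lemma~\ref{lem:kill} to the states of $I$ in turn. After $J|I|=O(n\log n/p^3)$ deletions or fewer, we obtain a reduct $A_1$ with $Q(A_1)\cap I=\emptyset$. If $Kq\in\cov(A_1)$, then $Kq\in\cov(A_0)$ and $Q(Kq)\subseteq Q(A_1)$. This is impossible, because $Q(Kq)$ meets $I$.
\end{proof}

\subsubsection*{Making most transitions regular}

The following notions refer to a $D$-flexible multiset $A$. A state $a$ \emph{yields} a state $q$ if the move $(a,q)$ is free. Note that if $(a,U)$ is free, then $a$ yields every state in $U$. The \emph{descendants} of $a$ are the states reachable from $a$ through this relation, including $a$ itself.

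A transition $a+b\to R$ with $a,b\in Q(A)$ is \emph{regular} if $R=U+U'$ for some free moves $(a,U)$ and $(b,U')$. Otherwise it is \emph{irregular}. Two states of $Q(A)$, possibly equal, are \emph{irregular neighbors} if they have an irregular transition.

\begin{lemma}
\label{lem:structure}
There is an $O(n/p^2)$-reduct $A$ of $A_0$ with the following properties:
\begin{enumerate}
\item[(i)] $A$ is $D$-flexible;
\item[(ii)] $Kq\notin\cov(A)$ for every state $q$;
\item[(iii)] every state of $Q(A)$ is a descendant of at most $DK$ states;
\item[(iv)] every state of $Q(A)$ has at most $Y$ descendants;
\item[(v)] every state of $Q(A)$ has at most $3\sigma$ irregular neighbors.
\end{enumerate}
\end{lemma}

\begin{proof}
First, (i) and (ii) imply (iii). Given $q\in Q(A)$, let $m<K$ be the largest integer with $mq\in\cov(A)$. Suppose that $q$ is a descendant of $a$. If $mq+a$ were coverable, then repeated use of Lemma~\ref{lem:replay}, which applies since $m+1\le L$, would give $(m+1)q\in\cov(A)$. Thus $mq$ blocks $a$, and there are at most $Dm$ such states $a$.

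We construct $A$ in rounds. Let $B_1$ be the $D$-flexible reduct of $A_1$ given by Lemma~\ref{lem:flexible}. In round $i$, let $a_i\in Q(B_i)$ be a state that violates (iv) in $B_i$. If there is none, let $a_i$ be a state that violates (v). If there is none of either kind, stop and set $A=B_i$. Otherwise, eliminate $a_i$ by Lemma~\ref{lem:kill}, restore flexibility by Lemma~\ref{lem:flexible}, and call the result $B_{i+1}$.

Every $B_i$ satisfies (i)--(iii). The sets $Q(B_i)$ decrease, so the states $a_i$ are distinct, and a move that is free in $B_i$ is also free in all earlier rounds. All uses of Lemma~\ref{lem:flexible} together delete at most $M/D=n/p^2$ agents, and each round deletes at most $J$ further agents. It therefore suffices to show that there are $O(n/p^4)$ rounds.

A state that violates (iv) in $B_i$ also violates it in $B_1$. By (iii) for $B_1$, there are at most $MDK/Y=n/p^4$ such states. Let $B^*$ be the first $B_i$ that satisfies (iv). All later ones satisfy it too, and from now on we consider only the rounds starting with $B^*$.

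We use the following observation twice.
\begin{quote}
$(\ast)$ For a fixed move $(b,U)$, there are at most $\Delta$ rounds $i$ such that $b\in Q(B_i)$, the move is not free in $B_i$, and $a_i$ is a partner for it.
\end{quote}
Indeed, in the first such round, the states $a_i$ of all these rounds are still coverable, so they are distinct partners of a move that is not free.

Consider an irregular transition $a_i+b\to q+q'$ in $B_i$. It cannot be that $a_i$ yields one of $q,q'$ and $b$ yields the other. So one of the following holds:
\begin{enumerate}
\item[(a)] $a_i$ yields both $q$ and $q'$, but $(a_i,q+q')$ is not free;
\item[(b)] $b$ yields both $q$ and $q'$, but $(b,q+q')$ is not free;
\item[(c)] one of $q,q'$ is yielded by neither $a_i$ nor $b$.
\end{enumerate}
By (iv), at most $Y^2\Delta<\sigma$ states $b$ arise in case (a). Since $a_i$ violates (v), it has at least $\sigma$ neighbors of type (b) or at least $\sigma$ neighbors of type (c). We call the round a \emph{(b)-round} or a \emph{(c)-round} accordingly.

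Each (b)-round involves at least $\sigma$ distinct moves $(b,q+q')$ in which $q$ and $q'$ are descendants of $b$ in $B^*$. There are at most $MY^2$ such moves. By $(\ast)$, the number of (b)-rounds is at most $MY^2\Delta/\sigma=O(p^{123})$.

Let $x=p^{190}$ and $y=p^{220}$, and suppose that there are at least $2Dx$ (c)-rounds. Choose $x$ of their states $a_i$, one at a time, so that their sum stays in $\cov(B_1)$. This is possible because, at each choice, fewer than $(D+1)x\le2Dx$ states are blocked or already chosen. Form a bipartite graph with the chosen states on the left and $Q(B_1)$ on the right, joining each chosen $a_i$ to exactly $\sigma$ of its neighbors of type (c).

Call a right vertex \emph{rich} if its degree is at least $x\sigma/(2M)$. The other right vertices carry at most half of the $x\sigma$ edges, and every right degree is at most $x$. So there are at least $\sigma/2$ rich vertices. Since $(D+1)(x+y)<\sigma/2$, we can continue the greedy choice and add $y$ distinct rich states. We obtain a multiset $X\in\cov(B_1)$ of $x+y$ agents, one for each chosen vertex, that spans at least $xy\sigma/(2M)$ edges.

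Label each of these edges $(a_i,b)$ with a state $q$ as in case (c), and fix a label $q$. At most $\Delta$ edges with this label meet a given $a_i$, because $(a_i,q)$ is not free in $B_i$. At most $\Delta$ of them meet a given $b$, by $(\ast)$. Moreover, they contain no matching of size $K$: letting the matched agents of $X$ interact would give $Kq\in\cov(B_1)$, contrary to (ii). The endpoints of a maximal matching meet every edge, so at most $2K\Delta$ edges have label $q$. Summing over the labels gives
\[
p^{636}=xy\sigma\le4K\Delta M^2=O(p^{629}),
\]
which is false for large $n$. Thus there are fewer than $2Dx=2p^{193}$ (c)-rounds. As $n/p^4=\Theta(p^{296})$, the total number of rounds is $O(n/p^4)$.
\end{proof}

\subsubsection*{The initial configuration}

Fix $A$ as in Lemma~\ref{lem:structure}. A multiset is \emph{derived} from a state $a\in Q(A)$ if it is obtained from $a$ by repeatedly replacing an element $b$ by $U$, where $(b,U)$ is a free move. This includes deleting an element. A state is \emph{indivisible} if every multiset derived from it has at most one element.

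\begin{lemma}
\label{lem:family}
Every multiset derived from a state $a\in Q(A)$ has fewer than $YK$ elements. Moreover, $a$ has an indivisible descendant.
\end{lemma}

\begin{proof}
A replacement increases the size by at most one. Suppose that a derivation reaches size $YK$, and stop it at that point. Since $YK\le L$, Lemma~\ref{lem:replay} shows that the resulting multiset is coverable. Its elements are descendants of $a$, so by (iv) some state occurs $K$ times. This contradicts (ii). For the second claim, take a largest multiset derived from $a$. Each of its elements is an indivisible descendant of $a$.
\end{proof}

Let $h=n-|A|=O(n/p^2)$. To obtain $C_0$, replace each element of $A$ by an indivisible descendant, choose $h$ of the resulting agents arbitrarily, and add a copy of each. A chosen agent and its copy are \emph{twins}. By Lemma~\ref{lem:replay},
\begin{equation}
\label{eq:start}
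C_0[Z]\in\cov(A)\quad\text{for every set $Z$ of at most $L$ agents without a pair of twins.}
\end{equation}

As long as all states belong to $Q(A)$, we maintain a collection of \emph{clusters}. Each cluster has a set of \emph{founders}, a possibly empty set of current \emph{members}, and a \emph{level}. Every agent is a founder of exactly one cluster and a member of exactly one cluster. Initially, each agent is the only founder and the only member of a cluster of level $0$. Suppose that agents $u$ and $w$, in states $a$ and $b$, perform a transition $a+b\to R$.
\begin{itemize}
\item If the transition is regular, fix free moves $(a,U)$ and $(b,U')$ with $R=U+U'$. Of the two agents, those now holding $U$ become members of the cluster to which $u$ belonged. Those now holding $U'$ become members of the cluster to which $w$ belonged.
\item If the transition is irregular, the clusters to which $u$ and $w$ belong are merged by uniting their founders and their members. The new level is one more than the larger of the two levels. The level increases even if the two clusters are the same.
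\end{itemize}
We say that the execution \emph{fails} at the first step after which one of the following holds:
\begin{enumerate}
\item[(F1)] there have been $F$ irregular steps;
\item[(F2)] some cluster has level $16$;
\item[(F3)] two twins are founders of the same cluster.
\end{enumerate}

\begin{lemma}
\label{lem:clusters}
As long as the execution has not failed, all states belong to $Q(A)$, every cluster has at most $L$ members, and every cluster of level $0$ has at most one member.
\end{lemma}

\begin{proof}
The \emph{seeds} of a cluster are the initial states of its founders and the two resulting states of each irregular step that contributed to it. A cluster of level $k$ has at most $4^k$ seeds, since $2\cdot4^k+2\le4^{k+1}$. The states of its members form a union of multisets, each derived from one seed. Here a state consumed by an irregular step counts as deleted. As long as the seeds belong to $Q(A)$, Lemma~\ref{lem:family} bounds the number of members by $4^{16}YK\le L$. The same bound applies, at every earlier time, to the total number of members of the clusters that were later merged into it. A cluster of level $0$ has a single seed, which is indivisible, so it has at most one member.

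It remains to show that all states stay in $Q(A)$. Suppose that this holds for $C_0,\dots,C_t$, and that the execution has not failed after step $t$. If step $t$ is regular, its resulting states belong to $Q(A)$ by Lemma~\ref{lem:replay}.

Suppose that it is irregular, and let $Z$ be the set of founders of the merged cluster. For $s\le t+1$, let $X_s$ be the multiset of states in $C_s$ of the members of those clusters whose founders lie in $Z$. By the previous bound, $|X_s|\le L$ for $s\le t$. The set $Z$ contains no pair of twins, so $X_0\in\cov(A)$ by \eqref{eq:start}.

Consider a step $s\le t$. If both of its agents contribute to $X_s$, then $X_{s+1}$ arises from $X_s$ by a transition. If neither does, then $X_{s+1}=X_s$. If exactly one does, then the step is regular, since otherwise the founders of both clusters would lie in $Z$. In this case $X_{s+1}$ arises from $X_s$ by one free move, and Lemma~\ref{lem:replay} applies. By induction, $X_{t+1}\in\cov(A)$. It contains the two states produced in step $t$, which therefore belong to $Q(A)$.
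\end{proof}

\begin{lemma}
\label{lem:fail}
The execution from $C_0$ fails within $t^*$ steps with probability $O(1/p)$.
\end{lemma}

\begin{proof}
We stop the execution when it fails. Before that, the following bounds hold by Lemma~\ref{lem:clusters}.

The state of a member of a cluster of level $0$ is a descendant of the element of $A$ from which its founder was made. By (ii) and (iii), and because each element of $A$ gives at most two founders, at most $2DK^2=2p^{13}$ such members hold any given state. By (v), each agent can therefore have an irregular transition with at most $6\sigma p^{13}=6p^{239}$ members of clusters of level $0$. There are fewer than $F$ clusters of positive level, and they have at most $FL=p^{260}$ members in total.

\emph{Condition (F1).} At each step, at most $6np^{239}+(FL)^2=O(np^{239})$ unordered pairs of agents have an irregular transition. The expected number of irregular steps is thus at most $t^*\pi\cdot O(np^{239})=O(p^{240})$. By Markov's inequality, (F1) occurs with probability $O(1/p)$.

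\emph{Condition (F2).} At each step, a given agent can have an irregular transition with at most $2p^{260}$ agents. Let
\[
\varepsilon=2p^{260}\,\pi\,t^*=O(p^{-39}).
\]
Fix a founder $v$. Conditioned on the past, a step is irregular and involves the cluster founded by $v$ with probability at most $L\varepsilon/t^*$. So this happens $16$ times with probability at most $(L\varepsilon)^{16}=O(p^{-320})$. A cluster of level $16$ has a founder for which it has happened at least $16$ times. By a union bound over the $n$ founders, (F2) occurs with probability $O(p^{-20})$.

\emph{Condition (F3).} Fix twins $v$ and $v'$. A cluster of level $0$ has at most one member, so the cluster founded by $v$ leaves level $0$ with probability at most $\varepsilon$, and the same holds for $v'$. If their clusters are distinct and have $N$ and $N'$ members, the next step merges them with probability at most $\pi NN'$. We have $NN'\le1$ when both levels are $0$, and $NN'\le L^2$ always. Hence they merge at any given step with probability at most $\pi(1+2\varepsilon L^2)=O(\pi)$. Summing over the steps and the $h$ pairs of twins, (F3) occurs with probability $O(h\pi t^*)=O(1/p)$.
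\end{proof}

\begin{theorem}
\label{thm:le}
For all sufficiently large $n$, every SS-LE protocol for $n$ agents with at most $n^{1+1/300}$ states has a configuration without a leader from which, with probability at least $1/2$, no leader appears within $n^{1+1/300}$ steps. In particular, its expected stabilization time from this configuration is at least $\frac12 n^{1+1/300}$ steps.
\end{theorem}

\begin{proof}
Suppose that no configuration is slow, and construct $A$ and $C_0$ as above. By Lemmas~\ref{lem:clusters} and~\ref{lem:fail}, with probability $1-O(1/p)$ all states in $C_0,\dots,C_{t^*}$ belong to $Q(A)$. Since $A$ is leader-free, $C_0$ is slow, a contradiction. Hence a slow configuration exists, and the theorem follows from $t^*\ge n^{1+1/300}$.
\end{proof}

\begin{remark}[What the proof uses]
The correctness of the protocol was used only to obtain a leader-free multiset of $n-1$ states. Theorem~\ref{thm:le} therefore also holds if the unique leader may move between agents after stabilization. It applies to self-stabilizing ranking as well, by treating the agent of rank $1$ as the leader.
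\end{remark}

\begin{remark}[Limits of the method]
Lemma~\ref{lem:flexible} may delete $|Q|/D$ agents, and our proofs need both this number and $D$ to be well below $n$. Protocols with $n^2$ or more states are therefore out of their reach. Even for $\tilde O(n)$ states, a polynomial gap remains between our bounds and the $O(n^2)$ expected steps achieved in \cite{BCC+21}.
\end{remark}

\end{document}
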